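# Distributed proximal augmented Lagrangian flow without optimal points: last-iterate convergence and sharp rates

Claude

*Autonomous unpublished manuscript*

***Abstract*— We analyze the primal-dual gradient flow that Hassan-Moghaddam and Jovanović proposed for minimizing a sum of continuously differentiable convex costs and a closed convex regularizer over a connected undirected network. Existing stability theorems for this flow presuppose an optimal point. We remove that hypothesis, without changing the dynamics or assuming Lipschitz continuous gradients. For all penalty parameters and initial states, the constraint violation vanishes and the objective, evaluated at the current local states, converges to the infimum, even when the infimum is unattained or equal to $-\infty$. When the infimum is finite, the multipliers stay bounded, the optimality residual is $O(t^{-1/2})$, and the objective obeys the worst-case bound of the centralized gradient flow up to an $O(t^{-1/2})$ remainder. The constant $1/4$ in that bound and the exponent $1/2$ are optimal. The convergence results extend to general linearly coupled problems under a relative interior condition.**

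***Index Terms*— Proximal augmented Lagrangian, primal-dual dynamics, distributed optimization, last-iterate convergence, unattained infimum.**

## I. Introduction

We consider a network of agents that cooperate to minimize a convex composite function which may have no minimizer. This happens in routine tasks, such as classification of separable data [1]. Solvability depends on the sum of the local costs, so an individual agent typically cannot check it in advance.

Hassan-Moghaddam and Jovanović [2] obtained a distributed method by applying the Arrow-Hurwicz-Uzawa flow [3] to the proximal augmented Lagrangian of [4]. Their Proposition 1 asserts global asymptotic stability under convexity. Its proof measures the distance to an optimal primal-dual point, and thus requires one to exist. The most general stability theorem that we know for this type of flow is due to Ozaslan, Patrinos, and Jovanović [5, Theorem 1]. It allows multiple blocks, but assumes solvability and a Lipschitz continuous gradient. Non-ergodic rates for related flows [6], [7] and splitting algorithms [8], [9] also rest on the existence of a saddle point.

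Centralized descent needs no such assumption. The subgradient flow and the proximal point method drive a convex objective to its infimum [10], [11]. For the latter, the exact worst-case error is the squared initial distance divided by four times the sum of the step sizes [12]. These results exploit monotone decrease of the objective, which primal-dual flows lack.

For problems without solutions, the closest work that we know is by Ryu, Liu, and Yin [13]. Under strong duality, they control the objective values of Douglas-Rachford splitting and ADMM through running means and the limit inferior. The method of multipliers produces asymptotically minimizing sequences [14], but it minimizes the augmented Lagrangian at every step.

We show that the flow in [2] is minimizing along its entire trajectory, with no averaging, for every problem that satisfies the convexity assumption of [2]. The main difficulty is to control the multipliers when there is no equilibrium around which to build a Lyapunov function. We prove that they grow no faster than the attainable decrease of the objective, and combine this with an estimate that converts a multiplier bound into a last-iterate bound. The resulting theorem contains [2, Proposition 1] and [5, Theorem 1].

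Section II states the problem and Section III collects properties of the proximal augmented Lagrangian. Section IV contains the main theorem and its proof. Section V explains how one agent extracts a nearly optimal feasible point, Section VI shows that the rates are sharp, and Section VII concludes.

## II. Problem formulation

The problem of interest is

$$\underset{x\in\mathbb R^m}{\text{minimize}}\quad \varphi(x):=\sum_{i=1}^n f_i(x)+g(x). \tag{1}$$

Agent $i$ knows $f_i$, and agent $n$ also knows $g$. We adopt the hypotheses of [2].

*Assumption 1:* Each $f_i:\mathbb R^m\to\mathbb R$ is convex and continuously differentiable. The function $g$ is proper, lower semicontinuous, and convex. The communication graph is undirected and connected.

Let $T$ be the incidence matrix of the graph, $X=[\,x_1\cdots x_n\,]$, and $f(X)=\sum_i f_i(x_i)$. Then (1) becomes

$$\underset{X,\,z}{\text{minimize}}\quad f(X)+g(z)\quad\text{subject to}\quad X\mathrm e_n-z=0,\quad XT=0. \tag{2}$$

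### A. Motivating application

In distributed logistic regression, $f_i(x)=\log(1+e^{-\langle a_i,x\rangle})$. Let $g$ be the indicator function of a subspace that encodes a sparsity pattern. If some $x$ in this subspace satisfies $\langle a_i,x\rangle>0$ for all $i$, the infimum is zero and is not attained. Assumption 1 holds, but the flow has no equilibrium.

### B. Background

It is convenient to work with the more general problem

$$\underset{X}{\text{minimize}}\quad F(X):=f(X)+G(\mathcal AX), \tag{3}$$

where $\mathcal A$ is a linear map between finite-dimensional Euclidean spaces. Matrices carry the Frobenius norm.

*Assumption 2:* The function $f$ is convex and continuously differentiable. The function $G$ is proper, lower semicontinuous, and convex. The range of $\mathcal A$ meets $\operatorname{ri}\operatorname{dom}G$.

Problem (2) corresponds to $\mathcal AX=(X\mathrm e_n,XT)$, with $G(z,B)=g(z)$ if $B=0$ and $G(z,B)=\infty$ otherwise. In this case **Assumption 1 implies Assumption 2**: take $X=u\mathbb 1^T$ with $u\in\operatorname{ri}\operatorname{dom}g$. Moreover, $F(u\mathbb 1^T)=\varphi(u)$, and $F=\infty$ off the consensus subspace.

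Let $p^\star:=\inf F\in[-\infty,\infty)$. When $p^\star$ is finite, $\bar y$ is *dual optimal* if

$$f(\xi)+G(\zeta)+\langle\bar y,\mathcal A\xi-\zeta\rangle\ge p^\star\quad\text{for all }(\xi,\zeta).$$

We use two standard facts [15, Section 23]. Under Assumption 2, $\partial F(X)=\nabla f(X)+\mathcal A^T\partial G(\mathcal AX)$. Also, the range of $\partial F$ is a dense subset of the domain of the conjugate $F^*$. We denote by $V$ the element of least norm in the closure of $\operatorname{dom}F^*$.

## III. Proximal augmented Lagrangian

For a symmetric $K\succ0$, let $\|r\|_K^2=\langle r,Kr\rangle$. As in [2], [4], define

$$\mathcal L(X;y):=\min_Z\Big\{f(X)+G(Z)+\langle y,\mathcal AX-Z\rangle+\tfrac12\|\mathcal AX-Z\|_K^2\Big\}. \tag{4}$$

The minimizer $Z$ is the proximal point of $G$ at $\mathcal AX+K^{-1}y$ in the norm $\|\cdot\|_K$. It is therefore a Lipschitz function of $(X,y)$. Set

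$$r:=\mathcal AX-Z,\qquad w:=y+Kr\in\partial G(Z),\qquad h:=f(X)+G(Z).$$

The function $\mathcal L$ is continuously differentiable, convex in $X$, and concave in $y$, with

$$\mathcal L=h+\langle y,r\rangle+\tfrac12\|r\|_K^2,\qquad \nabla_X\mathcal L=\nabla f(X)+\mathcal A^Tw,\qquad\nabla_y\mathcal L=r. \tag{5}$$

Adding the subgradient inequalities for $f$ at $X$ and for $G$ at $Z$ gives, for all $(\xi,\zeta)$,

$$f(\xi)+G(\zeta)\ \ge\ h+\langle\nabla_X\mathcal L,\xi-X\rangle+\langle w,\,r-(\mathcal A\xi-\zeta)\rangle. \tag{6}$$

For problem (2), we take $y=(\lambda,Y)$ and $K=\operatorname{diag}(\mu_1^{-1}I,\mu_2^{-1}I)$ with $\mu_1,\mu_2>0$. Then $Z=(z,0)$, where

$$z=\mathbf{prox}_{\mu_1g}(x_n+\mu_1\lambda),\qquad r=(x_n-z,\,XT),\qquad h=\sum_i f_i(x_i)+g(z).$$

## IV. Arrow-Hurwicz-Uzawa gradient flow

The state $\psi=(X,y)$ evolves according to

$$\dot X=-\nabla_X\mathcal L(X;y),\qquad\dot y=\nabla_y\mathcal L(X;y)=r. \tag{7}$$

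For problem (2), these are exactly the dynamics [2, (15)]. We write $\mathcal L(t)$, $h(t)$, and $r(t)$ for values along a trajectory. The speed $s(t):=\|\dot\psi(t)\|=\|\nabla\mathcal L(\psi(t))\|$ is the optimality residual. Our benchmark for the objective is

$$p(t):=\inf_U\Big\{F(U)+\frac{\|U-X(0)\|^2}{4t}\Big\},\qquad t>0.$$

This function is finite and nonincreasing, and it tends to $p^\star$.

### A. Asymptotic convergence

*Theorem 1:* Let Assumption 2 hold; for problem (2), Assumption 1 suffices. For every $K\succ0$ and every initial state, (7) has a unique solution on $[0,\infty)$, with the following properties.

(a) As $t\to\infty$,
$$r(t)\to0,\qquad h(t)\to p^\star,\qquad\dot X(t)\to-V.$$

(b) If $p^\star>-\infty$, then $y$ is bounded, all its cluster points are dual optimal, and $\|X(t)\|=o(\sqrt t)$. There is a constant $C$ such that, for all $t\ge1$,

$$s(t)\le\frac C{\sqrt t},\qquad p^\star-\frac C{\sqrt t}\ \le\ h(t)\ \le\ \inf_U\Big\{F(U)+\frac{\|U-X(0)\|^2}{4t}\Big\}+\frac C{\sqrt t}. \tag{8}$$

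(c) If $F$ has a minimizer, then $\psi(t)$ converges to an optimal primal-dual point, and every such point is Lyapunov stable. Otherwise, $\|X(t)\|\to\infty$.

Here and below, $C$ denotes a constant that may change from line to line. It depends on the problem, on $K$, and on $\psi(0)$, but not on time.

*Remark 1:* The first statement in (c) recovers [2, Proposition 1]. The flow in [5] is also of the form (7). In the notation of that paper, take $X=(x,z)$ and $\mathcal AX=(z,Ex+Fz)$, and let $G$ be the separable sum of $g$ and the indicator of $\{q\}$. The dual time constant is absorbed by scaling. The constraint qualification in [5] is then the one in Assumption 2. Thus Theorem 1 removes both solvability and Lipschitz continuity from [5, Theorem 1].

### B. Contraction and limiting velocity

We will use the Lagrangian identity (see [6]), which follows from (7):

$$\dot{\mathcal L}=\|r\|^2-\|\dot X\|^2=2\|r\|^2-s^2. \tag{9}$$

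The first lemma is the usual contraction property of monotone flows [10], with the dissipation due to the penalty retained.

*Lemma 1:* Solutions are unique and exist on $[0,\infty)$. Any two of them satisfy

$$\tfrac{d}{dt}\tfrac12\|\psi-\psi'\|^2\le-\|r-r'\|_K^2. \tag{10}$$

Along each solution, $r$ is Lipschitz in time, and for $t_1\le t_2$,

$$s(t_2)^2+2\int_{t_1}^{t_2}\|\dot r\|_K^2\le s(t_1)^2. \tag{11}$$

*Proof:* Let $\Delta$ denote differences between two solutions. Monotonicity of $\nabla f$ and the identity $\mathcal A\Delta X=\Delta Z+\Delta r$ give

$$\tfrac d{dt}\tfrac12\|\Delta\psi\|^2\le-\langle\mathcal A\Delta X,\Delta w\rangle+\langle\Delta y,\Delta r\rangle=-\langle\Delta Z,\Delta w\rangle-\|\Delta r\|_K^2.$$

Monotonicity of $\partial G$ yields (10), and hence uniqueness. Local solutions exist by Peano's theorem.

Apply (10) to $\psi(\cdot+a)$ and $\psi$, integrate, divide by $a^2$, and let $a\downarrow0$. This shows that $s$ is nonincreasing. Hence solutions are global, and both $\psi$ and $r$ are Lipschitz. Fatou's lemma in the same limit gives (11). ∎

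Next we compare with a trajectory of almost minimal speed, an idea from the theory of nonexpansive maps [16], [17].

*Lemma 2:* We have $r(t)\to0$ and $\dot X(t)\to-V$.

*Proof:* Inequality (6) with $\zeta=\mathcal A\xi$ shows that $\nabla_X\mathcal L\in\operatorname{dom}F^*$ at every state. By the projection property of $V$, every solution satisfies

$$s^2\ge\|V\|^2+\|\dot X+V\|^2+\|r\|^2. \tag{12}$$

Fix $\epsilon>0$. Choose $U$ and $y'_0\in\partial G(\mathcal AU)$ so that $V':=\nabla f(U)+\mathcal A^Ty'_0$ satisfies $\|V'\|^2\le\|V\|^2+\epsilon^2$. At the state $(U,y'_0)$ we have $Z=\mathcal AU$, so the solution $\psi'$ starting there has initial speed $\|V'\|$. By (11) and (12), $\|r'(t)\|\le\epsilon$ for all $t$.

The difference $r-r'$ is Lipschitz, and it is square integrable by (10). It therefore tends to zero. Since $\epsilon$ is arbitrary, $r\to0$.

Let $s_\infty=\lim s(t)$. By (9), $\mathcal L(t)/t\to-s_\infty^2$. Inequality (6) at the state $(U,y_0')$, together with (5), gives

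$$\mathcal L(t)\ge F(U)+\langle V',X(t)-U\rangle+\langle y(t)-y'_0,r(t)\rangle\ge-\|V'\|\,s_\infty t-o(t).$$

Hence $s_\infty\le\|V'\|$. Letting $\epsilon\downarrow0$ gives $s_\infty\le\|V\|$, and (12) completes the proof. ∎

### C. A last-iterate estimate

Define

$$\omega(t):=\max_{0\le\tau\le t}\|y(\tau)\|,\qquad\varepsilon(t):=\max\Big\{\frac{2\omega(t)}t,\ \max_{t/2\le\tau\le t}\|r(\tau)\|\Big\}.$$

Since $\dot y=r\to0$, we have $\varepsilon(t)\to0$. The next proof uses a moving comparison point, adapted from the analysis of subgradient methods by Zamani and Glineur [18].

*Lemma 3:* For every $t>0$, $\;h(t)\le p(t)+5\,\varepsilon(t)\,\omega(t)$.

*Proof:* Fix $t$ and $U\in\operatorname{dom}F$. For $\tau\in[0,t)$, let $\delta(\tau)=2(t-\tau)$ and define

$$\delta\dot\xi=X-\xi,\qquad\delta\dot\zeta=Z-\zeta,\qquad\delta\dot H=h-H,$$

with $(\xi,\zeta,H)(0)=(U,\mathcal AU,F(U))$. Explicitly,

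$$\xi(\tau)=\sqrt{1-\tau/t}\;U+\int_0^\tau k(\tau,\sigma)X(\sigma)\,d\sigma,\qquad k(\tau,\sigma)=\frac{(t-\tau)^{1/2}}{2(t-\sigma)^{3/2}},$$

and likewise for $\zeta$ and $H$. The weights are nonnegative and have total mass one. By Jensen's inequality, $f(\xi)+G(\zeta)\le H$.

The function $\rho:=\mathcal A\xi-\zeta$ satisfies $\delta\dot\rho=r-\rho$ and $\rho(0)=0$. As $\tau\uparrow t$, the weights concentrate at $t$. Since $r$ and, by (5), $h$ are continuous, $H\to h(t)$ and $\rho\to r(t)$.

Dividing (6) by $\delta$ gives

$$\dot H+\frac{\langle\dot X,X-\xi\rangle}{\delta}+\langle y+Kr,\dot\rho\rangle\le0.$$

Using $\dot\delta=-2$ and $r=\rho+\delta\dot\rho$, we find

$$\frac{\langle\dot X,X-\xi\rangle}\delta=\frac d{d\tau}\frac{\|X-\xi\|^2}{2\delta},\qquad\langle Kr,\dot\rho\rangle\ge\frac d{d\tau}\frac{\|\rho\|_K^2}2,$$

$$\langle y,\dot\rho\rangle=\frac d{d\tau}\Big(\langle y,\rho\rangle-\frac\delta2\|\rho\|^2\Big)-2\|\rho\|^2.$$

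Consequently, the function

$$W:=H+\frac{\|X-\xi\|^2}{2\delta}+\langle y,\rho\rangle+\frac12\|\rho\|_K^2-\frac\delta2\|\rho\|^2$$

satisfies $\dot W\le2\|\rho\|^2$. Since $\liminf_{\tau\uparrow t}W(\tau)\ge\mathcal L(t)$,

$$\mathcal L(t)\le F(U)+\frac{\|U-X(0)\|^2}{4t}+2\int_0^t\|\rho\|^2. \tag{13}$$

It remains to estimate $\rho(\tau)=\int_0^\tau k(\tau,\sigma)\dot y(\sigma)\,d\sigma$. Integration by parts gives

$$\rho(\tau)=k(\tau,0)\big(y(\tau)-y(0)\big)+\int_0^\tau\partial_\sigma k(\tau,\sigma)\big(y(\tau)-y(\sigma)\big)\,d\sigma.$$

As $\partial_\sigma k\ge0$, we obtain $\|\rho(\tau)\|\le2\omega(t)k(\tau,\tau)=\omega(t)/(t-\tau)$. In particular, $\|\rho\|\le\varepsilon(t)$ on $[0,t/2]$. For $\tau\ge t/2$, the vector $\rho(\tau)$ is an average of $\rho(t/2)$ and values of $r$ on $[t/2,\tau]$, so again $\|\rho(\tau)\|\le\varepsilon(t)$. Therefore

$$\int_0^t\|\rho\|^2\le\int_0^\infty\min\{\varepsilon(t),\,\omega(t)/a\}^2\,da=2\varepsilon(t)\omega(t).$$

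Minimize (13) over $U$ and use $h(t)\le\mathcal L(t)+\varepsilon(t)\omega(t)$. ∎

### D. Growth of the multipliers

Let $\beta(t):=\max\{1,-p(t)\}$. This function is nondecreasing, and it is bounded exactly when $p^\star>-\infty$. The following lemma replaces the usual bound on the distance to an equilibrium.

*Lemma 4:* For $t\ge1$, $\;\omega(t)\le C\beta(t)$. If $p^\star>-\infty$, then also $h\ge p^\star-C\|r\|$ at all times.

*Proof:* We repeatedly use the bounds $\|\dot X\|\le s(0)$ and $\|r\|\le s(0)$.

*Step 1: two pointwise inequalities.* By Assumption 2, the origin lies in the relative interior of $\mathcal D:=\operatorname{ran}\mathcal A-\operatorname{dom}G$. Let $S$ be the span of $\mathcal D$. Some ball in $S$ around the origin, of radius $\kappa>0$, lies in the convex hull of finitely many points of $\mathcal D$. By convexity, there is $c_0>0$ such that every $b$ in this ball can be written as

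$$b=\mathcal A\xi_b-\zeta_b,\qquad\|\xi_b-X(0)\|\le c_0,\qquad f(\xi_b)+G(\zeta_b)\le c_0.$$

Since $r\in\mathcal D$, we have $y-y(0)\in S$. Apply (6) to $(\xi_b,\zeta_b)$ with $b=-\kappa(y-y(0))/\|y-y(0)\|$, taking $b=0$ if $y=y(0)$. With $N:=\frac12\|X-X(0)\|^2+\frac12\|y\|^2$, this gives

$$\dot N+h+\kappa\|y\|\le C. \tag{14}$$

Next take $b=-\kappa r/\|r\|$, or $b=0$ if $r=0$, and let $\theta=\|r\|/(\kappa+\|r\|)$. The point $U=(1-\theta)X+\theta\xi_b$ satisfies $\mathcal AU=(1-\theta)Z+\theta\zeta_b$. Insert $U$ into the definition of $p(t)$, use convexity, and divide by $1-\theta$. For all $\tau\ge0$ and $t>0$, we get

$$h(\tau)+\frac{\|X(\tau)-X(0)\|^2}{4t}\ge p(t)-\frac{\|r(\tau)\|}\kappa\Big(c_0+\frac{c_0^2}{4t}-p(t)\Big). \tag{15}$$

Letting $t\to\infty$ proves the second assertion of the lemma.

*Step 2: bounds on average.* Fix $t\ge1$ and abbreviate $\beta=\beta(t)$ and $\omega=\omega(t)$. By (15), $h\ge-C\beta-N/(2t)$. Hence (14) gives $\dot N\le C\beta+N/(2t)$. Grönwall's inequality yields

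$$N\le C\beta t\quad\text{and}\quad h\ge-C\beta\qquad\text{on }[0,t]. \tag{16}$$

Integrating (14) now gives $\int_0^t(\|y\|+|h|)\le C\beta t$. Together with (5), this implies

$$\int_0^t|\mathcal L|\le C\beta t,\qquad\int_0^t\|y\|^2\le C\beta\omega t. \tag{17}$$

*Step 3: displacement near the final time.* We claim that

$$\|\psi(t)-\psi(t-\ell)\|^2\le C\Big(\frac{\ell^2\beta}t+\beta\omega\Big),\qquad0\le\ell\le t/2. \tag{18}$$

Let
$$P(\tau,a)=\tfrac12\|X(\tau+a)-X(\tau)\|^2,\qquad Q(\tau,a)=\tfrac12\|y(\tau+a)-y(\tau)\|^2.$$
Convexity of $\mathcal L$ in $X$, followed by concavity in $y$, gives

$$\begin{aligned}\partial_aP&\le\mathcal L\big(X(\tau);y(\tau+a)\big)-\mathcal L(\tau+a)\\&\le\mathcal L(\tau)-\mathcal L(\tau+a)+\langle r(\tau),y(\tau+a)-y(\tau)\rangle.\end{aligned}$$

The last inner product equals $\partial_aQ-\partial_\tau Q$.

Let $\chi$ be the symmetric tent function supported on $[0,t/2]$ with integral one, so that $0\le\chi\le4/t$ and $|\chi'|\le16/t^2$. For $a\le t/2$, (17) gives $\int_0^{t/2}Q(\tau,a)\,d\tau\le C\beta\omega t$. Multiplying by $\chi$ and integrating by parts in $\tau$, we obtain

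$$\begin{aligned}\frac d{da}\int\chi\,(P-Q)\,d\tau&\le\int_0^t\big(\chi(\tau)-\chi(\tau-a)\big)\mathcal L(\tau)\,d\tau+\int\chi'Q\,d\tau\\&\le\frac{Ca\beta}t+\frac{C\beta\omega}t.\end{aligned}$$

Integrate over $a\in[0,\ell]$ and add $2\int\chi\,Q(\tau,\ell)\,d\tau\le C\beta\omega$. This bounds $\int\chi(\tau)\|\psi(\tau+\ell)-\psi(\tau)\|^2d\tau$ by the right-hand side of (18).

By (10), $\|\psi(\tau+\ell)-\psi(\tau)\|$ is nonincreasing in $\tau$. Every $\tau$ in the support of $\chi$ satisfies $\tau\le t-\ell$, so (18) follows.

*Step 4: the pointwise bound.* If $\beta>t/4$, then $\|y(t)\|\le\|y(0)\|+s(0)t\le C\beta$.

Otherwise, set $\ell=\sqrt{\beta t}\le t/2$ and $D=\beta+\sqrt{\beta\omega}$. By (18), $\|\psi(t)-\psi(\tau)\|\le CD$ for all $\tau\in[t-\ell,t]$. By (16),

$$N(t-\ell)-N(t)\le\sqrt{2N(t-\ell)}\;\|\psi(t)-\psi(t-\ell)\|\le C\ell D.$$

Integrating (14) over $[t-\ell,t]$ and using $h\ge-C\beta$ gives $\int_{t-\ell}^t\|y\|\le C\ell D$. Hence $\|y(\tau)\|\le CD$ for some $\tau$ in this interval, and so $\|y(t)\|\le CD$.

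In both cases,
$$\|y(t)\|\le C\Big(\beta(t)+\sqrt{\beta(t)\omega(t)}\Big),\qquad t\ge1.$$
The right-hand side is nondecreasing, and $y$ is bounded on $[0,1]$. Thus $\omega\le C(\beta+\sqrt{\beta\omega})$, which implies $\omega\le C\beta$. ∎

### E. Proof of Theorem 1

*Part (a).* In view of Lemmas 1 and 2, only the limit of $h$ remains. Lemmas 3 and 4 give

$$h(t)\le p(t)+C\varepsilon(t)\beta(t),\qquad\varepsilon(t)\to0. \tag{19}$$

If $p^\star=-\infty$, then $\beta(t)=-p(t)$ for large $t$, and $h(t)\le(1-o(1))\,p(t)\to-\infty$. If $p^\star$ is finite, then $\beta$ is bounded, so $\limsup h\le p^\star$. The second assertion of Lemma 4 gives $\liminf h\ge p^\star$.

*Part (b).* By Lemma 4, $y$ is bounded. By part (a) and (5), so is $\mathcal L$. Combining (9), the identity $\|r\|^2=\frac d{dt}\langle y,r\rangle-\langle y,\dot r\rangle$, the Cauchy-Schwarz inequality, and (11), we obtain

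$$t\,s(2t)^2\le\int_t^{2t}s^2=\Big[2\langle y,r\rangle-\mathcal L\Big]_t^{2t}-2\int_t^{2t}\langle y,\dot r\rangle\le C+C\sqrt t\,s(t).$$

The numbers $a_j=2^{j/2}s(2^j)$ therefore satisfy $a_{j+1}^2\le C(1+a_j)$, so they are bounded. Since $s$ is nonincreasing, $s(t)\le C/\sqrt t$ for $t\ge1$. It follows that $\varepsilon(t)\le C/\sqrt t$, and (8) follows from (19) and Lemma 4.

For $U\in\operatorname{dom}F$, inequality (6) with $(\xi,\zeta)=(U,\mathcal AU)$ gives

$$\tfrac d{dt}\tfrac12\big(\|X-U\|^2+\|y\|^2\big)\le F(U)-h.$$

Thus $\limsup\|X(t)\|^2/(2t)\le F(U)-p^\star$ for every such $U$, which proves $\|X(t)\|=o(\sqrt t)$.

In particular, $\langle\dot X,X\rangle\to0$. Suppose that $t_j\to\infty$ and $y(t_j)\to\bar y$. Then $w(t_j)\to\bar y$, and passing to the limit in (6) shows that $\bar y$ is dual optimal.

*Part (c).* The equilibria of (7) are the pairs with $y\in\partial G(\mathcal AX)$ and $\nabla f(X)+\mathcal A^Ty=0$, that is, the optimal primal-dual points. If $F$ has a minimizer, such a pair exists by the formula for $\partial F$.

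By (10), the distance to each equilibrium is nonincreasing. This gives stability and boundedness. Since $s\to0$, any cluster point of $\psi$ is an equilibrium, and the distance to it must then decrease to zero.

Finally, suppose that $X(t_j)\to\bar X$ along some sequence $t_j\to\infty$. Then $Z(t_j)\to\mathcal A\bar X$, and lower semicontinuity gives $F(\bar X)\le\lim h(t_j)=p^\star$. Hence $\|X(t)\|\to\infty$ whenever there is no minimizer. ∎

## V. Distributed implementation

For problem (2), let $Y_e$ be the column of $Y$ associated with edge $e$. Dynamics (7) read

$$\begin{aligned}\dot x_i&=-\nabla f_i(x_i)-\sum_eT_{ie}Y_e-\frac1{\mu_2}\sum_{j\sim i}(x_i-x_j)-\mathbf 1_{\{i=n\}}\Big(\lambda+\frac{x_n-z}{\mu_1}\Big),\\ \dot Y_e&=\sum_iT_{ie}x_i,\qquad\qquad\dot\lambda=x_n-z.\end{aligned}$$

The guarantees of Theorem 1 thus require no communication beyond that in [2].

The value $h(t)$ evaluates each cost at a different point. These points may escape to infinity, where the costs need not be uniformly continuous, so a separate argument is needed to produce one good point for (1). Agent $n$ can compute such a point alone:

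$$\hat z(t):=(1-t^{-1/2})\,z(t)+t^{-1/2}z(0),\qquad t\ge1.$$

*Corollary 1:* Let Assumption 1 hold and let $\inf\varphi>-\infty$. Then $\|\hat z(t)-x_i(t)\|\to0$ for every $i$, and

$$\varphi(\hat z(t))\le\inf_u\Big\{\varphi(u)+\frac1{4t}\sum_{i=1}^n\|u-x_i(0)\|^2\Big\}+\frac C{\sqrt t},\qquad t\ge1.$$

If every $\nabla f_i$ is globally Lipschitz, the same bound holds for $\varphi(z(t))$.

*Proof:* Let $\theta=t^{-1/2}$. Connectivity and (8) give $\|z-x_i\|\le C\|r\|\le C\theta$. We can therefore write

$$\hat z=(1-\theta)x_i+\theta q_i,\qquad q_i:=z(0)+\frac{1-\theta}\theta\,(z-x_i),$$

where $q_i$ stays bounded. By convexity and boundedness of $h$,

$$\varphi(\hat z)\le(1-\theta)h+\theta\Big(\sum_if_i(q_i)+g(z(0))\Big)\le h+C\theta,$$

and (8) applies. Also, $\|\hat z-x_i\|\le\theta\|z-z(0)\|+C\theta\to0$, because $\|z\|=o(\sqrt t)$.

For the last assertion, note that $\nabla f(X)=-\dot X-\mathcal A^Tw$ is bounded. The quadratic upper bound for functions with Lipschitz gradients then gives $\varphi(z)\le h+C\theta$. ∎

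## VI. Examples

We give two analytical constructions. Both satisfy Assumption 1 with $g=0$.

### A. The constant $1/4$

*Proposition 1:* There are a problem with $m=1$ and finite infimum, and an initial state, for which the upper bound on $h$ in (8) fails for every $C$ if $1/4$ is replaced by any $c\in(0,1/4)$.

*Proof:* Let $L_k=2^{k^2}$ and $\epsilon_k=2^{-k}/L_k$. Let $-\phi'$ equal $\epsilon_1$ on $(-\infty,L_1]$ and $\epsilon_k$ on $[L_{k-1}+1,L_k]$ for $k\ge2$, with affine interpolation in between. Then $\phi$ is convex, continuously differentiable, and bounded below.

Take $f_i=\phi$ for all $i$ and start from zero. The multipliers remain zero, and every agent follows $\dot x=-\phi'(x)$. The agents reach $cL_k$ at time $t_k=(c+o(1))L_k/\epsilon_k$. With $U_k=(L_k/2)\mathbb 1^T$,

$$h(t_k)-F(U_k)-\frac{c\|U_k\|^2}{t_k}=n\,2^{-k}\Big(\frac14-c+o(1)\Big).$$

The claim follows because $2^{-k}\sqrt{t_k}\to\infty$. ∎

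### B. The exponent $1/2$

No square integrable function can replace $t^{-1/2}$ in the upper bounds in (8), even for solvable problems.

*Proposition 2:* Let $\eta:[1,\infty)\to(0,\infty)$ be square integrable. There are a solvable problem with $n=m=2$ and an initial state for which, with $\mu_2=2$,

$$\limsup_{t\to\infty}\frac{\|r(t)\|}{\eta(t)}=\limsup_{t\to\infty}\frac{h(t)-p(t)}{\eta(t)}=\infty.$$

*Proof:* Enlarging $\eta$ if necessary, we assume $\eta(t)\ge1/t$. For a convex, continuously differentiable $\phi\ge0$ on $\mathbb R^2$, let $f_1(a,b)=\phi(a,b)$ and $f_2(a,b)=\phi(a,-b)$. The solution starting at zero has $x_1=(a,b)$, $x_2=(a,-b)$, $Y=(0,\sqrt2\,v)$, and $\lambda=0$, where $\pi=(a,b,v)$ obeys

$$\dot a=-\partial_a\phi,\qquad\dot b=-\partial_b\phi-b-\sqrt2\,v,\qquad\dot v=\sqrt2\,b. \tag{20}$$

If the gradients of two such functions differ uniformly by at most $\gamma$, monotonicity shows that the corresponding solutions differ by at most $\gamma t$ at time $t$. We build $\phi$ as a sum of increasingly small terms.

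*Step 1: a perturbation that delays convergence.* Suppose that $\phi$ vanishes on the disc of radius $2R$ around $(a_0,0)$. For $\sigma\in(0,1)$, define the Huber function $\vartheta$ by $\vartheta(0)=0$ and $\vartheta'(e)=\max\{-1,\min\{1,e/\sigma^3\}\}$. Let

$$\phi^\pm(a,b)=\phi(a,b)+R\,\vartheta\big(b-\sigma(a-a^\pm)\big),\qquad a^\pm=a_0\pm R.$$

With $\phi^\pm$ in place of $\phi$, system (20) has the unique equilibrium $q^\pm=(a^\pm,0,0)$. By Theorem 1, its solution $\pi^\pm$ converges to $q^\pm$, and the distance is nonincreasing.

Since $|\phi^+-\phi^-|\le2\sigma R^2$, convexity gives $\frac d{dt}\frac12\|\pi^+-\pi^-\|^2\le4\sigma R^2$. At time $1/(8\sigma)$ the two solutions are thus at most $R$ apart, while $\|q^+-q^-\|=2R$. One of them is then at distance at least $R/2$ from its equilibrium. Fix that sign, and write $\pi$ and $q$ for this solution and its limit. There is $t_0\ge1/(8\sigma)$ with $\|\pi(t_0)-q\|=R/4$.

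*Step 2: the remaining energy is dissipated through $b$.* Let $J=\frac12\|\pi-q\|^2$ and $E=\phi^\pm+\frac12b^2+\sqrt2\,vb$. Then $\dot J\le-b^2$, $\dot E=4b^2-\|\dot\pi\|^2$, and $E\to0$. Hence

$$\int_0^\infty\|\dot\pi\|^2\le E(0)+4J(0)\le C_1,$$

with $C_1$ independent of $\sigma$. The speed is nonincreasing, so $\|\dot\pi\|^2\le8C_1\sigma$ after $t_0$. For small $\sigma$, it follows that $J(t_1)\ge R^2/50$ at $t_1=t_0+1$.

After $t_0$, the point $(a,b)$ stays inside the disc on which $\phi$ vanishes. The variable $e=b-\sigma(a-a^\pm)$ then satisfies

$$\dot e=-(1+\sigma^2)R\,\vartheta'(e)-(b+\sqrt2\,v),\qquad|b+\sqrt2\,v|<R/2,\qquad|e(t_0)|<R/2.$$

So $|e|$ decreases at rate at least $R/2$ whenever $|e|\ge\sigma^3$. Consequently $|e|\le\sigma^3$ for all $t\ge t_1$. On this interval $\dot a=\sigma R\,\vartheta'(e)$ and

$$\dot J=-b^2-R\,\vartheta'(e)\,e=-b^2-\frac\sigma R\,\dot a^2.$$

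For small $\sigma$, we conclude that

$$\int_{t_1}^\infty b^2\ge\frac{R^2}{50}-\frac{\sigma C_1}R\ge\frac{R^2}{100}.$$

As $\sigma\downarrow0$, we have $t_1\to\infty$ and hence $\int_{t_1}^\infty\eta^2\to0$. Given any $k$, we can therefore choose $\sigma$ so that $|b(t)|>k\,\eta(t)$ at some time $t\ge k$.

*Step 3: iteration.* Replace $\vartheta(e)$ by $\vartheta(\max\{|e|-\epsilon,0\})$. For small $\epsilon>0$, the gradient changes uniformly little, so the strict inequality from Step 2 persists. The new function vanishes on a smaller disc centered at $(a^\pm,0)$, and the construction can be repeated.

Start from $\phi=0$ and carry out this construction for $k=1,2,\dots$. The $k$th added term is nonnegative and convex, with gradient bounded by $2R_k$. Choose the $R_k$ summable and decreasing so fast that the sum of all later terms preserves each earlier strict inequality.

The nested closed discs share a point $(a^\star,0)$ at which every term vanishes. The series therefore converges to a convex, continuously differentiable $\phi\ge0$ with $\phi(a^\star,0)=0$ and

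$$\limsup_{t\to\infty}|b(t)|/\eta(t)=\infty.$$

Since $\|r\|=2|b|$, this proves the first claim.

Finally, replace $\phi$ by $\phi\pm b$ and shift $v(0)$ by $\mp1/\sqrt2$. This changes neither $f_1+f_2$ nor the primal trajectory. The infimum is zero and is attained, so $p(t)\le C/t$. On the other hand, $h=2\phi\pm2b\ge\pm2b$. One of the two signs gives the second claim. ∎

## VII. Concluding remarks

Under the convexity assumption of [2], the distributed proximal augmented Lagrangian flow reaches consensus and drives the objective at the local states to its infimum, whether or not an optimal point exists. When the infimum is finite, it satisfies the centralized worst-case bound up to a remainder of order $t^{-1/2}$. Neither the leading constant nor this exponent can be improved.

The analysis is limited to continuous time, and we have not tracked how the constants depend on the network. When the infimum is finite but unattained, we have shown that the multipliers approach the dual optimal set; convergence to a single multiplier follows when that set is a singleton, and is not claimed otherwise.
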